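# Sharp Scale Thresholds for Approximate Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior sampling when the prior is available through its scores. Sampling the posterior globally is intractable. Guarantees in Fisher divergence are tractable, but they describe infinitesimal neighborhoods. We determine how large the neighborhoods can be made. Call a sampler *correct at scale $h$* if it agrees with the true posterior conditionally on a copy of the sample corrupted by Gaussian noise of variance $h$.

For linear measurements there is a sharp threshold. In inpainting with noise variance $\sigma^2$, scale $\sigma^2$ is attainable in polynomial time for every smooth sub-Gaussian prior, and every fixed larger scale is NP-hard. For a general convex potential with Hessian at most $\mathfrak R I$, scale $h\le 1/(2\mathfrak R)$ costs $\exp(\Theta(\mathfrak R hd))$ queries, up to polynomial factors. Finally, the posterior of a prior noised for time $t$ becomes tractable only at $t\approx\frac14\log d$. This contradicts a recently claimed guarantee for small $t$.

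## 1 Introduction

A score-based generative model represents a prior $p$ on $\mathbb R^d$ through the scores of its Gaussian smoothings. In an inverse problem we also receive a negative log-likelihood $R$, and want a sample from

$$\mu\propto p\,e^{-R}. \tag{Posterior}$$

The main example is a linear measurement $y=Ax+\sigma\xi$ with standard Gaussian $\xi$, for which $R(x)=\|Ax-y\|^2/2\sigma^2$ up to a constant.

This problem is hard in the worst case (Gupta et al., 2024; Bruna and Han, 2024). Parulekar et al. (2025) proposed relaxing it at two scales. Locally, they ask for small Fisher divergence to $\mu$, which they interpret as correctness inside infinitesimal balls. Globally, they ask for closeness to the posterior of a noised prior. They attribute the hardness to the difficulty of stitching local guarantees together. This raises a quantitative question:

*On neighborhoods of what size can a polynomial-time sampler agree with the true posterior?*

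One might expect the answer to shrink as the prior becomes rougher. We show that the likelihood alone guarantees a tractable scale, and we identify it.

**Contributions.** We use local divergences $\mathsf{KL}_h$ and $\mathsf{TV}_h$, which compare two distributions inside Gaussian windows of variance $h$. Under the assumptions of Parulekar et al., which include exact scores, we prove the following.

a. **Linear measurements.** Let $\lambda_{\max},\lambda_{\min}$ be the extreme eigenvalues of $\nabla^2R$. Scale $h=1/(\lambda_{\max}-\lambda_{\min})$ is tractable (Theorem 4.2). Every fixed larger scale is NP-hard, for every efficiently computable operator with polynomially many eigenvalues near each end of its spectrum (Theorem 4.3).

b. **Convex likelihoods.** The cost of scale $h\le1/(2\mathfrak R)$ is $\exp(\Theta(\mathfrak Rhd))$, up to polynomial factors (Theorems 4.2 and 4.4). The tractable scale is thus smaller by a factor of order $d/\log d$. This lower bound is unconditional.

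c. **Noised priors.** The global relaxation is tractable only for $t\ge\frac14\log(d/\log d)-O(1)$ (Theorem 4.7). In particular, the $\mathsf{KL}$ guarantee of Parulekar et al. cannot hold as stated (Remark 4.8).

**Notation:** We write $\gamma_s=\mathcal N(0,sI)$, and $\xi$ is always a fresh standard Gaussian vector. $B(z,r)$ is an open ball, and $\Phi$ is the standard normal distribution function. The noised prior $p_t$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$ for $X\sim p$. Its posterior is $\mu_t\propto p_te^{-R}$, and $\mu_\infty\propto\gamma_1e^{-R}$.

### 1.1 Related Works

**Posterior Sampling:** Global hardness is known from one-way functions (Gupta et al., 2024), Ising models (Bruna and Han, 2024), and Partition (Moitra et al., 2026). Those results do not rule out a sampler that settles in a suboptimal mode. Global algorithms need additional structure, such as local log-concavity (Xun et al., 2025). Spectral width also governs the complexity of *global* sampling for Ising models (Galanis et al., 2024).

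**Local guarantees:** Balasubramanian et al. (2022) introduced Fisher divergence as a measure of stationarity, and Cheng et al. (2023) related it to conditional mixing. Liu et al. (2024) studied local stationarity of general reversible chains. Chewi and Wibisono (2026) analyze the proximal sampler of Lee et al. (2021), whose forward step dissipates exactly our $\mathsf{KL}_h$. They take $h$ below the inverse smoothness of the target, where each window is log-concave. Our windows may contain many modes. We know of no previous result on the largest tractable window.

**Techniques:** Our sampler for quadratic $R$ is a known Hubbard–Stratonovich augmentation (Marnissi et al., 2018). Versions for diffusion priors appear in Bruna and Han (2024) and Wang et al. (2026). Our sampler for general $R$ is related to proximal gradient sampling, analyzed for log-concave priors by Liu and Chewi (2026). We borrow entropy telescoping from the works on local guarantees, and entropy comparison from Holley and Stroock (1987). Encoding Label Cover by a subspace (Briët et al., 2015) and hiding bumps in a potential (Chewi et al., 2023) are also established ideas. Our new constructions ensure that the modes an algorithm can find are incorrect even locally.

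## 2 Background

**Denoising:** For a distribution $\nu$, let

$$\nu^{h,z}(dx)\propto \nu(dx)\,e^{-\|x-z\|^2/2h}.$$

This is the law of $X\sim\nu$ given $X+\sqrt h\,\xi=z$. The scores of the prior let us sample $p^{h,z}$ for any $h$ and $z$ (Appendix B).

**Model:** An algorithm may query $\nabla\log(p*\gamma_s)$, $R$, and $\nabla R$ anywhere. Polynomial time means polynomial in $d$, $1/h$, the inverse accuracy, and the parameters of Assumption 4.1. For NP-hardness, real numbers are supplied and output to any requested number of bits.

### 2.1 Local Correctness at a Finite Scale

For a sampler with law $\rho$, define

$$\mathsf{KL}_h(\rho\|\mu)=\mathbb E_{Z\sim\rho*\gamma_h}\mathsf{KL}(\rho^{h,Z}\|\mu^{h,Z}),\qquad \mathsf{TV}_h(\rho,\mu)=\mathbb E_{Z\sim\rho*\gamma_h}\mathsf{TV}(\rho^{h,Z},\mu^{h,Z}).$$

These have an operational meaning. Draw $X\sim\rho$, corrupt it to $Z=X+\sqrt h\,\xi$, and let a perfect posterior sampler restore it to $X'\sim\mu^{h,Z}$. Then $\mathsf{KL}_h$ and $\mathsf{TV}_h$ are the ordinary divergences between the laws of $(X,Z)$ and $(X',Z)$.

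The chain rule gives $\mathsf{KL}_h(\rho\|\mu)=\mathsf{KL}(\rho\|\mu)-\mathsf{KL}(\rho*\gamma_h\|\mu*\gamma_h)$. Hence $\mathsf{KL}_h$ increases with $h$. For regular densities it behaves like $\frac h2\mathsf{FI}(\rho\|\mu)$ as $h\to0$, where $\mathsf{FI}$ is the Fisher divergence, and it tends to $\mathsf{KL}(\rho\|\mu)$ as $h\to\infty$. We prove lower bounds for the weaker quantity $\mathsf{TV}_h\le\sqrt{\mathsf{KL}_h/2}$.

## 3 Noising and Denoising for Local Posterior Sampling

Each step makes a noisy observation of the current point and resamples from $\mu$ given that observation. We choose the observation so that resampling requires only denoising under the *prior*.

- **Quadratic step.** Let $Q=\nabla^2R$ and $\eta=1/\lambda_{\max}$. From $x$, draw $W\sim\mathcal N(x-\eta\nabla R(x),\,\eta(I-\eta Q))$ and move to a sample of $p^{\eta,W}$.
- **Convex step.** Let $h<1/\mathfrak R$ and $H=h/(1-\mathfrak Rh)$. From $x$, draw $Z\sim\mathcal N(x,HI)$. With probability
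$$a(x,Z)=\exp\Big(R(x)-R(Z)-\langle\nabla R(Z),x-Z\rangle-\tfrac{\mathfrak R}2\|x-Z\|^2\Big),$$
move to a sample of $p^{h,\,Z-h\nabla R(Z)}$. Otherwise stay at $x$.

> **Algorithm 1.**
> 1. Draw $X_0\sim p$.
> 2. Generate $X_1,\dots,X_T$ by repeating the appropriate step.
> 3. Return a uniformly chosen one of $X_0,\dots,X_{T-1}$.

**A note on the threshold:** Let $F$ be a quadratic plus an arbitrary function. A fixed point $x$ of proximal gradient descent with step $1/\lambda_{\max}$ satisfies

$$F(x')+\tfrac12(\lambda_{\max}-\lambda_{\min})\|x'-x\|^2\ge F(x)\quad\text{for all }x'.$$

Compare the $L$-stationarity of Beck and Eldar (2013). Our upper bound is a sampling analogue of this inequality. Our reduction shows that its constant cannot be improved efficiently.

## 4 Results

Complete proofs are in the appendices.

**Assumption 4.1.**

(i) $\mathbb E_p e^{\langle u,X\rangle}\le e^{\mathfrak m^2\|u\|^2/2}$ for all $u$. In particular, $p$ is centered.

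(ii) $\log p$ is $C^2$, and $\nabla\log p$ is $\mathfrak L$-Lipschitz.

(iii) $0\preceq\nabla^2R\preceq\mathfrak RI$, and $R$ attains its minimum value $0$ at a point of norm at most $\mathfrak D$.

Put $K=\frac{\mathfrak R}2(\mathfrak m^2d+\mathfrak D^2)$. Then $\mathsf{KL}(p\|\mu)\le\mathbb E_pR\le K$.

**Theorem 4.2.** *With exact denoising draws, the output law $\bar\rho$ of Algorithm 1 satisfies $\mathsf{KL}_h(\bar\rho\|\mu)\le\Gamma K/T$, where*

- *$\Gamma=1$ for the quadratic step and any $h\le1/(\lambda_{\max}-\lambda_{\min})$;*
- *$\Gamma=(1-\mathfrak Rh)^{-d/2}$ for the convex step.*

*For $T=\lceil2\Gamma K/\epsilon^2\rceil$, an implementation from scores achieves $\mathsf{TV}_h\le\epsilon$ with $O(T)$ likelihood queries and $\tilde O(d^2T^2/\epsilon^2)$ score queries. The dependence on $\mathfrak L$ is polylogarithmic.*

*Proof Sketch.* Each step decreases $\mathsf{KL}(\cdot\|\mu)$ by at least the conditional divergence given its observation. The quadratic observation is less informative than a Gaussian window of variance $h$. The convex observation kernel is pointwise at least $1/\Gamma$ times that window. We telescope.

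**Linear measurements:** The scale reached by the quadratic step is optimal.

**Theorem 4.3.** *Fix $\alpha>0$, $0\le\lambda_-<\lambda_+\le\mathfrak R$, and $h>1/(\lambda_+-\lambda_-)$. Let $0\preceq Q_d\preceq\mathfrak RI$ have eigendecompositions computable in time $\mathrm{poly}(d)$. Suppose that, for large $d$, at least $d^\alpha$ eigenvalues are $\ge\lambda_+$ and at least $d^\alpha$ are $\le\lambda_-$.*

*If a polynomial-time algorithm achieves $\mathsf{TV}_h\le1/4$ for $R(x)=\frac12x^\top Q_dx$ and every prior satisfying Assumption 4.1, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof Sketch.* We place modes along rays indexed by the labelings of a Label Cover instance. If all labelings are poor, each mode far from the origin is locally outweighed by the next mode inward. If some labeling is perfect, the end of its ray outweighs every mode near the origin, even inside that mode's window. The norm of a locally correct sample therefore decides the instance.

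**Convex likelihoods:** The exponential factor in the convex step is necessary.

**Theorem 4.4.** *There is a universal $c>0$ with the following property. For all $d,h,\mathfrak R$, there is a prior with $\mathfrak m^2=O(hd)$ and $\mathfrak L=O(d/h)$ for which achieving $\mathsf{TV}_h\le1/4$, for every $R$ satisfying (iii) with $\mathfrak D=0$, requires at least*

$$\tfrac13\exp\big(c\,d\min\{\mathfrak Rh,1\}\big)-5$$

*likelihood queries. This holds even if the prior is fully known.*

*Proof Sketch.* The prior is a code with exponentially many plausible codewords in every relevant window. The likelihood rewards a sparse random subset of them. That subset dominates each such window, yet queries rarely encounter it.

**Corollary 4.5 (The tractable scales).** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For inpainting half the coordinates with noise variance $\sigma^2$, a fixed scale $h$ is tractable if and only if $h\le\sigma^2$.*

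*Unconditionally, for convex likelihoods with $\mathfrak R=1$ and $1/d\le h\le1/2$, polynomially many queries suffice if and only if $h=O((\log d)/d)$.*

For the second statement, use $(1-h)^{-d/2}\le e^{hd}$. The first extends to other operators. For example, circular convolution with a fixed kernel $k$ has threshold $\sigma^2/(\max|\hat k|^2-\min|\hat k|^2)$.

### 4.1 Implications for Local and Global Guarantees

Fisher divergence becomes insensitive to the relative weights of two modes as the modes narrow. A guarantee at a finite scale controls those weights according to the distance between the modes, whatever their widths. The next statement is a finite-radius counterpart of the pointwise log-Sobolev inequality of Parulekar et al.

**Proposition 4.6.** *If $\mathsf{KL}(\rho\|\mu)<\infty$ and $B_1,B_2,\dots$ are disjoint measurable sets of diameter at most $D$, then*

$$\sum_i\rho(B_i)\,\mathsf{KL}(\rho_{|B_i}\|\mu_{|B_i})\le\frac{\mathsf{KL}_h(\rho\|\mu)}{2\Phi(-D/(2\sqrt h))}.$$

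For inpainting, polynomially many exact steps of Algorithm 1 therefore give correct conditional laws, on average, on cells of diameter $O(\sigma\sqrt{\log d})$. The barriers inside the cells may be arbitrarily high.

Could the weights of distant modes instead be set by the posterior of a slightly noised prior? In general they cannot.

**Theorem 4.7.** *There are universal constants $c,C>0$ such that the following hold.*

*(a) Let $\mathfrak m\ge1$, $t\ge\log(10\mathfrak m)$, and $E_t=\mathfrak m^4e^{-4t}(d+\mathfrak D^2)$. Then $\mathsf{KL}(\mu_t\|\mu_\infty)\le100E_t$. Moreover, $\mu_t$ can be sampled to total variation $1/4$ with $\mathrm{poly}(d,\mathfrak R,\mathfrak D)\,e^{CE_t}$ queries.*

*(b) For every $d$ and $t\ge0$, there is a prior with $\mathfrak m=\sqrt2$ and $\mathfrak L\le\min\{d,Ce^{4t}\}$ with the following property. Sampling $\mu_t$ to total variation $1/4$, for all $R$ with $\mathfrak R=1$ and $\mathfrak D=0$, requires at least $\frac12\exp(c\,de^{-4t})-3$ likelihood queries.*

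Take $\mathfrak m=\sqrt2$, $\mathfrak R=1$, $\mathfrak L\le d$, and $\mathfrak D=O(\sqrt d)$. The cost is then polynomial exactly when $t\ge\frac14\log(d/\log d)-O(1)$. Only slightly later, at $t=\frac14\log d+\omega(1)$, the target is close to $\mu_\infty$, which does not involve the prior.

**Remark 4.8.** Theorem 4.4 of Parulekar et al. asserts that $\mathrm{poly}(d,\kappa)$ annealed Langevin steps sample $\mu_\tau$ for $\tau=\kappa^{-3/16}$. Its proof states a $\mathsf{KL}$ error of $O(d^2\kappa^{-1/2})$. For $\kappa=d^5$ this contradicts Theorem 4.7(b), where $\mathfrak m,\mathfrak L,\mathfrak R$ are then absolute constants.

Their Lemma B.2 uses $W_2\le\sqrt{\mathfrak m}\,W_1$ for sub-Gaussian laws. That inequality is false: $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_1$ have $W_1=\epsilon$ and $W_2=\sqrt\epsilon$. Our lower bounds do not conflict with their Fisher divergence guarantee.

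## 5 Conclusion

Local posterior sampling remains tractable well beyond infinitesimal neighborhoods. For linear measurements it extends exactly to the inverse spectral width of the likelihood. For general convex likelihoods it extends to order $(\log d)/(\mathfrak Rd)$.

Our upper bounds use exact scores, and we have not optimized their polynomial factors. Our lower bounds use worst-case likelihoods. The threshold for measurements drawn from the model, and the effect of learned scores, remain open.

## A Preliminaries

### A.1 Local divergences

The laws of $(X,Z)$ and $(X',Z)$ in Section 2.1 are images of $\rho$ under fixed Markov kernels. Hence $\mathsf{KL}_h(\rho\|\mu)$ is convex in $\rho$, and

$$|\mathsf{TV}_h(\rho,\mu)-\mathsf{TV}_h(\rho',\mu)|\le2\,\mathsf{TV}(\rho,\rho'). \tag{1}$$

For a finite measure $\nu$, let

$$\mathrm{Ent}_\nu(f)=\inf_{c>0}\int\big(f\log(f/c)-f+c\big)\,d\nu.$$

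The integrand is nonnegative, so this is monotone, homogeneous, and superadditive in $\nu$. Optimizing $c$ shows that it equals $\int f\,d\nu$ times the $\mathsf{KL}$ divergence between the normalizations of $f\nu$ and $\nu$. Thus, for $\rho=f\mu$,

$$\mathsf{KL}_h(\rho\|\mu)=\int\mathrm{Ent}_{\gamma_h(z-\cdot)\mu}(f)\,dz. \tag{2}$$

**Lemma A.1.** *Let $r=10\sqrt{hd}$. For every measurable $\mathcal B$,*

$$\rho(\mathcal B)\le\mathsf{TV}_h(\rho,\mu)+\tfrac1{100}+\mathbb E_{Z\sim\rho*\gamma_h}\,\mu^{h,Z}\big(\mathcal B\cap B(Z,r)\big).$$

*Proof.* Compare $(X,Z)$ and $(X',Z)$ on the event $\{x\in\mathcal B,\ \|x-z\|<r\}$. Markov's inequality gives $\Pr(\|X-Z\|\ge r)\le1/100$. ∎

**Lemma A.2.** *Let $p$ be the law of $c+\sqrt v\,\xi$, where $c$ is a symmetric random vector with $\|c\|\le\varrho$. Then (i) and (ii) hold with $\mathfrak m^2=\varrho^2+v$ and $\mathfrak L=1/v+\varrho^2/v^2$.*

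*Proof.* Use Hoeffding's lemma and $\nabla^2\log p(x)=-I/v+\mathrm{Cov}(c\mid x)/v^2$. ∎

### A.2 Known results

**Lemma A.3** (Chen et al., 2023, Section 2.3). *Let $\pi$ have a $C^2$ density, an $L$-Lipschitz score with $L\ge1$, and second moment $M_2$. For $S\ge2$ and $N\ge Cd(S+\log L)$, a diffusion sampler with $N$ exact smoothed-score evaluations outputs a law $\hat\pi$ satisfying*

$$\mathsf{KL}(\pi\|\hat\pi)\lesssim(M_2+d)e^{-S}+d^2(S+\log L)^2/N.$$

*Its schedule depends only on $L,S,N$.*

**Lemma A.4** (Arora et al., 1998; Raz, 1998). *For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following Label Cover problem is NP-hard. The input is a bipartite graph $(U,W,E)$ without isolated vertices, with maps $\pi_e:\Sigma\to\Sigma$. Its value is the maximum, over $a\in\Sigma^U$ and $b\in\Sigma^W$, of the fraction of edges $e=(u,w)$ with $\pi_e(a_u)=b_w$. Distinguish value $1$ (YES) from value at most $\delta$ (NO).*

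**Lemma A.5** (Del Moral et al., 2003). *If a Markov kernel $P$ satisfies $\mathsf{TV}(P(x,\cdot),P(x',\cdot))\le\vartheta$ for all $x,x'$, then $\mathsf{KL}(\rho P\|\mu P)\le\vartheta\,\mathsf{KL}(\rho\|\mu)$.*

## B Proofs of the Local Guarantees

**Proof of Theorem 4.2.** Let $O$ be a random observation of $X$, with law $\rho^O$ when $X\sim\rho$. Let $\rho'$ be the law obtained by resampling from $\mu(\cdot\mid O)$. The chain rule and data processing give

$$\mathbb E\,\mathsf{KL}\big(\rho(\cdot\mid O)\,\|\,\mu(\cdot\mid O)\big)=\mathsf{KL}(\rho\|\mu)-\mathsf{KL}(\rho^O\|\mu^O)\le\mathsf{KL}(\rho\|\mu)-\mathsf{KL}(\rho'\|\mu). \tag{3}$$

We show that each step has this form, with the left side at least $\mathsf{KL}_h(\rho\|\mu)/\Gamma$. Summing over steps and using convexity then proves the first claim.

**Step 1. The quadratic step.** Write $\nabla R(x)=Qx-b$ and $\Lambda=\lambda_{\max}I-Q$. Take $O=\Lambda^{1/2}X+\xi$. Then

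$$\mu(x\mid O)\propto p(x)\exp\big(-\|x\|^2/2\eta+\langle b+\Lambda^{1/2}O,x\rangle\big).$$

This is $p^{\eta,W}$ for $W=\eta(b+\Lambda^{1/2}O)$, and $W$ has the conditional law used by the algorithm.

Suppose $h\|\Lambda\|\le1$. Then $O$ can be generated from $Z=X+\sqrt h\,\xi$ as $\Lambda^{1/2}Z+(I-h\Lambda)^{1/2}\xi'$, with $\xi'$ independent. Therefore $\mathsf{KL}(\rho^O\|\mu^O)\le\mathsf{KL}(\rho*\gamma_h\|\mu*\gamma_h)$, and the left side of (3) is at least $\mathsf{KL}_h(\rho\|\mu)$.

**Step 2. The convex step.** Assumption (iii) gives $e^{-\mathfrak R\|x-z\|^2/2}\le a(x,z)\le1$. Let $O=(\text{accept},Z)$ on acceptance and $O=(\text{reject},X)$ otherwise. After a rejection, resampling leaves $X$ unchanged.

Put $k_z(x)=\gamma_H(z-x)a(x,z)$. Since $1/H+\mathfrak R=1/h$,

$$\mu(x)k_z(x)\propto p(x)\exp\big(-\langle\nabla R(z),x\rangle-\|x-z\|^2/2h\big).$$

So resampling after acceptance draws from $p^{h,z-h\nabla R(z)}$, as in the algorithm. The left side of (3) equals $\int\mathrm{Ent}_{k_z\mu}(f)\,dz$, where $f=d\rho/d\mu$. Finally,

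$$k_z(x)\ge(h/H)^{d/2}\gamma_h(z-x)=\gamma_h(z-x)/\Gamma,$$

so (2) and monotonicity give the bound.

**Step 3. Implementation.** Completing the square gives, as functions of $x$,

$$(p^{\eta,w}*\gamma_s)(x)\propto\gamma_{\eta+s}(x-w)\,\big(p*\gamma_{\eta s/(\eta+s)}\big)\Big(\frac{\eta x+sw}{\eta+s}\Big).$$

Thus one prior score gives one smoothed score of $p^{\eta,w}$. Its unsmoothed score is $(\mathfrak L+1/\eta)$-Lipschitz. We use Lemma A.3 for the initial draw and for every denoising draw, with $\eta=h$ in the convex step.

We need a second moment bound along the exact chain, whose laws we denote by $\rho_k$. By (3), $\mathsf{KL}(\rho_k\|p)+\mathbb E_{\rho_k}R$ is nonincreasing, so $\mathsf{KL}(\rho_k\|p)\le K$. Also,

$$\mathbb E_pe^{\|X\|^2/4\mathfrak m^2}=\mathbb E\,e^{\langle\xi,X\rangle/(\sqrt2\,\mathfrak m)}\le\mathbb E\,e^{\|\xi\|^2/4}=2^{d/2}.$$

The Donsker–Varadhan inequality yields $\mathbb E_{\rho_k}\|X\|^2\le4\mathfrak m^2(K+d)$. This bounds the expected contribution of $M_2$ at each step.

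By the chain rule, the $\mathsf{KL}$ divergence from the exact trajectory to the implemented one is at most a constant times

$$(T+1)\Big[\big(4\mathfrak m^2(K+d)+d\big)e^{-S}+d^2\big(S+\log(1+\mathfrak L+1/\eta)\big)^2/N\Big].$$

A logarithmic $S$ and $N=\tilde O(d^2T/\epsilon^2)$ make this at most $\epsilon^2/8$. By Pinsker's inequality, the output is within $\epsilon/4$ of $\bar\rho$ in total variation. Since $\mathsf{TV}_h(\bar\rho,\mu)\le\epsilon/2$, inequality (1) finishes the proof. ∎

**Proof of Proposition 4.6.** Superadditivity in (2) gives

$$\mathsf{KL}_h(\rho\|\mu)\ge\sum_i\rho(B_i)\,\mathsf{KL}_h(\rho_{|B_i}\|\mu_{|B_i}).$$

On $B_i$, the kernel $x\mapsto\mathcal N(x,hI)$ satisfies Lemma A.5 with $\vartheta=1-2\Phi(-D/(2\sqrt h))$. Hence each $\mathsf{KL}_h$ on the right is at least $1-\vartheta$ times the corresponding $\mathsf{KL}$. ∎

## C Proofs of the Local Lower Bounds

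### C.1 Proof of Theorem 4.3

Rescale so that $\lambda_+=1$. Then $h>1$ and $\mathfrak R\ge1$. Choose $\delta$, the reciprocal of an integer, so that

$$1/h\le1-\lambda_--4\delta.$$

Take an instance from Lemma A.4 with $n$ edges, and take $d=\mathrm{poly}(n)$ with $d^\alpha\ge n|\Sigma|$. Write $Q=Q_d$.

**Step 1. Labelings as directions.** For $a\in\Sigma^U$, define $\chi(a)\in\mathbb R^{E\times\Sigma}$ by letting its block at $e=(u,w)$ be the indicator vector of $\pi_e(a_u)$. Then $\|\chi(a)\|^2=n$. Let $\Pi$ be the orthogonal projection that averages the blocks of the edges incident to each $w\in W$.

Let $n_{w,s}$ count the edges at $w$ that propose label $s$. Labeling each $w$ by plurality shows that, in the NO case,

$$\|\Pi\chi(a)\|^2=\sum_w\frac{\sum_sn_{w,s}^2}{\deg w}\le\sum_w\max_sn_{w,s}\le\delta n.$$

In the YES case, some $a^*$ has $\Pi\chi(a^*)=\chi(a^*)$.

Compute a linear isometry $\iota:\mathbb R^{E\times\Sigma}\to\mathbb R^d$ that sends $\mathrm{range}\,\Pi$ into the eigenspaces of $Q$ with eigenvalues $\le\lambda_-$, and $\ker\Pi$ into those with eigenvalues $\ge1$. The unit vectors $\omega_a=\iota\chi(a)/\sqrt n$ satisfy

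$$\text{YES: }\ \omega_{a^*}^\top Q\omega_{a^*}\le\lambda_-,\qquad\text{NO: }\ \omega_a^\top Q\omega_a\ge1-\delta\ \text{ for all }a.$$

**Step 2. The prior.** Set $j_0=2/\delta$, $J=3j_0/\delta$, and $r=10\sqrt{hd}$. Since $|U|\le d$, we can take $\ell$ to be a constant multiple of $\sqrt d$ with

$$\ell\ge12Jr,\qquad(2J+1)|\Sigma|^{|U|}e^{-\ell^2/4}\le1/100.$$

Put $v=r/(128\mathfrak R^2J^2\ell)$, which is a constant. The *centers* are $c=j\ell\omega_a$, indexed by integers $|j|\le J$ and $a\in\Sigma^U$, counted with multiplicity. Define

$$p\propto\sum_c e^{(1-2\delta)\|c\|^2/2}\,\mathcal N(c,vI).$$

Lemma A.2 gives $\mathfrak m^2,\mathfrak L=O(d)$.

The norm of a center depends only on $j$. Also, $\langle x,\omega_a\rangle$ is a sum of terms that each depend on a single $a_u$. For fixed $j$, the sum over $a$ in $(p*\gamma_s)(x)$ therefore factors over $U$. Thus all smoothed scores can be computed to any precision in polynomial time.

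**Step 3. Every wrong center can be improved.** Let $F(c)=\frac12c^\top Qc-\frac{1-2\delta}2\|c\|^2$. Call a center *wrong* if $|j|<j_0$ in the YES case, or if $|j|\ge j_0$ in the NO case. We claim that each wrong $c$ has a center $c^+$ with

$$F(c^+)+\|c^+-c\|^2/2h\le F(c)-\ell^2. \tag{4}$$

In the NO case, keep $a$ and decrease $|j|$ by one. Since $F(\omega_a)\ge\delta/2$, this decreases $F$ by at least $(2j_0-1)\delta\ell^2/2\ge3\ell^2/2$. The distance term is at most $\ell^2/2$.

In the YES case, take $c^+=J\ell\omega_{a^*}$. Then

$$2F(c^+)\le-(1/h+2\delta)J^2\ell^2,\qquad2F(c)\ge-j_0^2\ell^2,$$

$$\|c^+-c\|^2/h\le(J^2/h+2Jj_0+j_0^2)\ell^2.$$

These give (4), because $2\delta J^2-2Jj_0-2j_0^2=4Jj_0-2j_0^2\ge2$.

**Step 4. Wrong outputs are unlikely in every window.** Let

$$\mathcal B=\{\|x\|\le(j_0-\tfrac14)\ell\}\ \text{ in the YES case},\qquad\mathcal B=\{\|x\|\ge(j_0-\tfrac34)\ell\}\ \text{ in the NO case}.$$

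We show that, for every $z$,

$$\mu^{h,z}(\mathcal B\cap B(z,r))\le2/100. \tag{5}$$

Put $M=Q+I/h$ and $m=M^{-1}z/h$. Then $\|M\|\le2\mathfrak R$ and $\|m\|\le\|z\|$. Completing the square, $\mu^{h,z}$ is a Gaussian mixture indexed by the centers. The component at $c$ has covariance $v(I+vM)^{-1}\preceq I$ and mean

$$c'=c-vM(I+vM)^{-1}(c-m).$$

Its weight is proportional to $\exp\big(-F(c)-\|c-z\|^2/2h+\varepsilon_c\big)$, where

$$\varepsilon_c=\tfrac v2(c-m)^\top M^2(I+vM)^{-1}(c-m)\ge0.$$

By Markov's inequality, a component with $\|c'-z\|\ge2r$ gives $B(z,r)$ mass at most $1/100$.

If $\|z\|>3J\ell$, then $\|c'\|\le\|z\|/3+\frac83\mathfrak Rv\|z\|\le\|z\|/2$. Every component then has $\|c'-z\|\ge2r$, and (5) follows.

If $\|z\|\le3J\ell$, then $\|c-m\|\le4J\ell$. Our choice of $v$ gives $\|c'-c\|\le r$ and $\varepsilon_c\le\ell^2/4$. The components with $\|c-z\|>3r$ therefore contribute at most $1/100$ in total.

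For the remaining components, we may assume that $\mathcal B\cap B(z,r)$ is nonempty. Each remaining $c$ is then within $4r<\ell/4$ of $\mathcal B$, so it is wrong. By (4),

$$F(c^+)+\frac{\|c^+-z\|^2}{2h}-F(c)-\frac{\|c-z\|^2}{2h}\le-\ell^2+\frac{\langle c^+-c,c-z\rangle}h\le-\ell^2+6J\ell r\le-\frac{\ell^2}2.$$

Its normalized weight is thus at most $e^{-\ell^2/4}$. These weights sum to at most $1/100$, which proves (5).

**Step 5. Deciding the instance.** Lemma A.1 and (5) give $\rho(\mathcal B)\le0.28$. With probability at least $0.72$, the output has norm above $(j_0-\frac14)\ell$ in the YES case and below $(j_0-\frac34)\ell$ in the NO case. Estimating its norm therefore decides Label Cover with bounded error. ∎

### C.2 Proof of Theorem 4.4

Rescale so that $h=1$. Let $\beta=\min\{\mathfrak R,1\}$, $r=10\sqrt d$, $\varrho=\sqrt d/1000$, and $v=10^{-9}$.

**Step 1. The instances.** Take a maximal symmetric code $\mathcal C\subset\{\pm10^{-3}\}^d$ with Hamming distance at least $d/4$. Hamming balls of radius $d/4$ about its words cover the cube, so Hoeffding's inequality gives $|\mathcal C|\ge e^{d/8}$. Codewords have norm $\varrho$ and mutual distance at least $\varrho$. Let $p=\mathrm{Unif}(\mathcal C)*\gamma_v$. Lemma A.2 gives the stated parameters.

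Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ below $1/4$ and $0$ above $1/2$. The Hessian of $\psi(\|x\|)$ has norm at most a universal constant $C_0\ge1$. Put $b=\beta\varrho^2/(4C_0)\le d/32$. For $S\subset\mathcal C$, define

$$R_S(x)=\tfrac\beta4\|x\|^2-2b\sum_{c\in S}\psi(\|x-c\|/\varrho).$$

The balls $B(c,\varrho/2)$ are disjoint and avoid the origin. Hence $0\preceq\nabla^2R_S\preceq\beta I$, and $R_S$ has minimum $R_S(0)=0$.

Let $\mu_S$ be the posterior, and let $\mathcal B_S$ be the complement of $\bigcup_{c\in S}B(c,\varrho/2)$. Choose $S$ by including each codeword independently with probability $e^{-b}$.

**Step 2. The rewarded codewords dominate each window.** We claim that, for each fixed $z$,

$$\mathbb E_S\,\mu_S^{1,z}(\mathcal B_S\cap B(z,r))\le8e^{-b}+1/100. \tag{6}$$

Put $\lambda=1+\beta/2$. The law $\mu_\emptyset^{1,z}$ is a Gaussian mixture with means $c'=(c+vz)/(1+v\lambda)$ and covariances at most $vI$. Its weights are $q_c\propto\exp(\langle c,z\rangle/(1+v\lambda))$. We obtain $\mu_S^{1,z}$ by reweighting with $e^{R_\emptyset-R_S}$, which is at least $1$ everywhere and equals $1$ on $\mathcal B_S$.

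If $\|z\|>3r$, every mean is at distance at least $2r$ from $z$. Then $\mu_\emptyset^{1,z}(B(z,r))\le1/100$, which implies (6).

If $\|z\|\le3r$, then

$$\max_cq_c\le e^{2\varrho\|z\|}/|\mathcal C|\le e^{-d/16}.$$

By Chebyshev's inequality, $\sum_{c\in S}q_c\ge e^{-b}/2$ except with probability $4e^{b-d/16}\le4e^{-b}$. Also $\|c'-c\|\le32v\sqrt d\le\varrho/8$, so Markov's inequality shows that each component has mass at least $1/2$ in $B(c,\varrho/4)$. For $c\in S$, the reweighting equals $e^{2b}$ on that ball.

Outside the exceptional event, the normalizing constant of the reweighting is therefore at least $e^b/4$. Thus $\mu_S^{1,z}(\mathcal B_S)\le4e^{-b}$, which proves (6).

**Step 3. The algorithm misses them.** Suppose the algorithm makes at most $N$ queries. Run it on $R_\emptyset$ and on $R_S$ with the same randomness. In the first run, the queries and the output are independent of $S$. They all lie in $\mathcal B_S$ except with probability $(N+1)e^{-b}$. In that case the two runs coincide.

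Average Lemma A.1 over $S$. Replacing $Z$ by the noisy output of the first run costs at most $(N+1)e^{-b}$, and then (6) applies. We obtain

$$1-(N+1)e^{-b}\le\tfrac14+\tfrac2{100}+(N+9)e^{-b}.$$

Hence $N\ge e^b/3-5$. ∎

## D The Posterior of a Noised Prior

Throughout this appendix, $a=e^{-t}$.

**Proof of Theorem 4.7(a).**

**Step 1. The relative score is small.** Put $s=1-a^2\ge0.99$ and $g=\log(p_t/\gamma_1)$. Fix $z$, and let $\bar x$ be the mean of

$$\pi(x)\propto p(x)\exp\big(a\langle z,x\rangle/s-a^2\|x\|^2/2s\big).$$

Tweedie's formula gives $\nabla g(z)=a(\bar x-az)/s$. Apply Donsker–Varadhan with (i) for a lower bound on $\mathsf{KL}(\pi\|p)$, and Jensen's inequality to the normalizing constant for an upper bound:

$$\frac{\|\bar x\|^2}{2\mathfrak m^2}\le\mathsf{KL}(\pi\|p)\le\frac as\|z\|\|\bar x\|+\frac{a^2\mathfrak m^2d}{2s}.$$

Thus $\|\bar x\|\le\mathfrak m^2a(2\|z\|/s+\sqrt{d/s})$, and

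$$\|\nabla g(z)\|\le\eta(\|z\|+\sqrt d),\qquad\eta=4\mathfrak m^2a^2\le0.04. \tag{7}$$

**Step 2. The entropy bound.** The law $\mu_\infty$ is $1$-strongly log-concave, and its mode has norm at most $\mathfrak D$. Its second moment is therefore at most $2(d+\mathfrak D^2)$. It also satisfies

$$\tfrac12W_2^2(\cdot,\mu_\infty)\le\mathsf{KL}(\cdot\|\mu_\infty)\le\tfrac12\mathsf{FI}(\cdot\|\mu_\infty)$$

(Bakry et al., 2014). Write $\mathcal K=\mathsf{KL}(\mu_t\|\mu_\infty)$. Since $\mu_t\propto e^g\mu_\infty$ has a finite second moment,

$$\mathcal K\le\eta^2\big(d+\mathbb E_{\mu_t}\|z\|^2\big)<\infty,\qquad\mathbb E_{\mu_t}\|z\|^2\le4\mathcal K+4(d+\mathfrak D^2).$$

Consequently $\mathcal K\le6\eta^2(d+\mathfrak D^2)\le100E_t$.

**Step 3. Resampling.** We use importance resampling (compare Chatterjee and Diaconis, 2018). Draw $N$ independent points from $\mu_\infty$, and select one with probability proportional to $e^g$. Let $w=d\mu_t/d\mu_\infty$. By Jensen's inequality, the output has density at least $N/(w+N)$ relative to $\mu_t$. Since $\mathbb E_{\mu_t}(\log w)_+\le\mathcal K+1$, its total variation error is at most

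$$M/N+(\mathcal K+1)/\log M\qquad\text{for any }M>1.$$

Taking $\log M=20(100E_t+1)$ and $N=\lceil20M\rceil$ makes this at most $0.1$.

Langevin Monte Carlo supplies each draw to error $1/(100N)$ with $\mathrm{poly}(d,\mathfrak R,\mathfrak D,N)$ queries (Vempala and Wibisono, 2019). With probability at least $0.99$, all the exact draws satisfy $\|z\|^2\le200N(d+\mathfrak D^2)$. For such points, estimate

$$g(z)-g(0)=\int_0^1\langle\nabla g(uz),z\rangle\,du$$

by Monte Carlo. By (7) and Hoeffding's inequality, $\mathrm{poly}(d,\mathfrak D,N)$ score queries give error at most $0.01$ at all the points, with probability at least $0.99$. These approximations add at most $0.05$ to the total variation error. ∎

**Proof of Theorem 4.7(b).** We store bits in the variances of blocks of coordinates. A block of order $e^{4t}$ coordinates preserves one bit after noising.

**Step 1. The prior.** Let $G$ be a large universal constant, $n=\lceil G^2a^{-4}\rceil$, and $k=\lfloor d/n\rfloor$. If $k=0$, the claimed bound is negative for $c=1/(36G^2)$, so assume $k\ge1$.

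The prior has $k$ independent blocks of size $n$, and any remaining coordinates are standard Gaussian. Each block has the form $s\varepsilon+\xi$. Here $\varepsilon$ is uniform on $\{\pm1\}^n$, and the independent bit $s$ has odds $e^{a^2n/6}$ of being $1$. Then $\mathfrak m^2=2$. The covariance identity in Lemma A.2 gives $\mathfrak L\le n$.

After noising, a block has the form $as\varepsilon+\xi$. Multiplying $\mathcal N(u,I)$ by $e^{-\|x\|^2/4}$ gives a constant times $e^{-\|u\|^2/6}\mathcal N(\frac23u,\frac23I)$. Under $\nu\propto p_te^{-\|x\|^2/4}$, the blocks are therefore independent copies of $\frac23as\varepsilon+\sqrt{2/3}\,\xi$, where $s$ is now uniform.

**Step 2. Reading the bits smoothly.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ below $1/3$ and $1$ above $2/3$. For a block $u\in\mathbb R^n$, put

$$V(u)=\frac{\|u\|^2-2n/3}{4a^2n/9},\qquad\phi(u)=\zeta(V(u)).$$

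Under $\nu$, conditionally on $s$, the statistic $V$ has mean $s$ and variance at most $11/(a^4n)\le11/G^2$. By Chebyshev's inequality, for large $G$, each of the events $\phi=0$ and $\phi=1$ has probability at least $1/e$.

The derivatives of $\phi$ vanish unless $\|u\|^2\le2n$. In that region, $\|\nabla V\|\le7/G$ and $\|\nabla^2V\|\le5/G^2$. Hence $\|\nabla\phi\|=O(1/G)$ and $\|\nabla^2\phi\|=O(1/G^2)$ everywhere.

**Step 3. The likelihood.** Write $x_1,\dots,x_k$ for the blocks of $x$. For $\theta\in\{\pm1\}^k$, define

$$U_\theta(x)=\frac1k\sum_{i=1}^k\theta_i\big(2\phi(x_i)-1\big),\qquad R_\theta(x)=\tfrac14\|x\|^2-2k\big[\zeta(U_\theta(x))-\zeta(U_\theta(0))\big].$$

The blocks are orthogonal, so $\|\nabla U_\theta\|^2$ and $\|\nabla^2U_\theta\|$ are both $O(1/(kG^2))$. For large $G$, it follows that $0\preceq\nabla^2R_\theta\preceq I$. Since $U_\theta$ is constant near the origin, $R_\theta$ has minimum $R_\theta(0)=0$.

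We have $\nu(U_\theta=1)\ge e^{-k}$. The likelihood boosts this event by $e^{2k}$ relative to $\{U_\theta<1/3\}$. Hence $\mu_t(U_\theta<1/3)\le e^{-k}$.

**Step 4. The query bound.** Choose $\theta$ uniformly. For each fixed $x$, Hoeffding's inequality gives $\Pr_\theta(U_\theta(x)\ge1/3)\le e^{-k/18}$.

Run an $N$-query algorithm on $\|x\|^2/4$. Except with probability $(N+2)e^{-k/18}$, we have $U_\theta<1/3$ at the origin, at all its queries, and at its output. The run on $R_\theta$ with the same randomness is then identical. Accuracy $1/4$ for every $\theta$ therefore forces

$$1-(N+2)e^{-k/18}\le\tfrac14+e^{-k}.$$

Thus $N\ge\frac34e^{k/18}-3$. Since $k\ge de^{-4t}/(2G^2)-1$, the claim follows. ∎
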